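# Faint Silence: The minimax threshold for variable selection under Gaussian sample selection bias

Claude

*Autonomous unpublished manuscript*

## Abstract

How strong must a firm characteristic be for its effect on emissions to be detected when disclosure is voluntary? We answer this question, up to constant factors, in the Gaussian Heckman model with $N$ firms, $J$ groups of kernel regressors, a selection coefficient $|\theta|\le 1$, and a first stage with known error bound $\delta$. With $r=\sqrt{\log J/N}$, the minimax signal threshold for exact variable selection is
$$\min_{m\ge1}\max\{r|\theta|^{1-m},\,|\theta|\delta^{m+1}\}.$$
We assume bounded group sizes, regressors and fitted indices, a restricted eigenvalue condition that acts as an exclusion restriction, $J\ge N^{c}$, and at most $s$ active groups with $s(r+\delta)\le N^{-c}$, for some $c>0$. A three-step kernel group lasso attains the threshold without knowing $\theta$ and without an irrepresentable condition. No procedure improves on it, even with $\theta$ known. The worst case over $\theta$ is $\max_{\ell\ge1}r^{1/\ell}\delta^{\ell-1}$. Hence the complete-data threshold $r$ is attainable uniformly in $\theta$ if and only if $\delta^2=O(r)$.

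**Keywords:** sample selection, variable selection, higher-order orthogonality, minimax rates.
**JEL Classification:** C13, C24, C52, C55, Q54.

# 1 Introduction

Firms decide whether to report their carbon emissions, and they decide with private knowledge of what they emit. Regressions on reported emissions therefore suffer from the selection bias of Heckman (1979). Chen, Lioui and Scaillet (2025), henceforth CLS, correct this bias in a kernel group lasso (KG-lasso), after fitting the disclosure equation by a lasso probit. Their Theorem 2 states that the relevant characteristics are selected consistently. It allows logarithmically many active groups, and it imposes partial orthogonality, an irrepresentable condition and a nonzero selection coefficient $\theta$. It does not quantify how small a detectable effect can be, or how this depends on the first stage.

Two features of the application make that question delicate. The disclosure equation has many covariates, so its index is estimated slowly. Selection is also weak: the scope 1 estimates of $\theta$ in CLS are of the order of a tenth of the residual standard deviation. We show that the two features interact. If the index is known up to an error $\delta$, the signal needed for exact selection is of order
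$$\rho(\theta)=\min_{m\ge1}\max\big\{r|\theta|^{1-m},\ |\theta|\delta^{m+1}\big\},\qquad r=\sqrt{\frac{\log J}{N}},\tag{1}$$
with $\rho(0)=r$. Theorem 1 proves sufficiency and Theorem 2 proves necessity. They assume Gaussian errors, a bounded design, and a polynomially small $s(r+\delta)$, where $s$ bounds the number of active groups. Sufficiency also needs a restricted eigenvalue condition and a known $\delta$.

Formula (1) expresses a trade-off. Plugging the fitted index into the inverse Mills ratio leaves a bias of order $|\theta|\delta$. A score that is orthogonal to order $m$ reduces the bias to $|\theta|\delta^{m+1}$, but multiplies the noise by $|\theta|^{1-m}$. The best order depends on the unknown $\theta$. When $\delta=N^{-1/6}$, for example, the worst-case bias bounds are $N^{-1/6}$ for the plug-in and $N^{-1/3}$ for a first-order orthogonal score. The minimax threshold is $N^{-5/12}$, up to a power of $\log J$.

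The closest result on minimax selection is due to Song (2026), who studies the Gaussian model in fixed dimension. There the uniform threshold is $N^{-1/3}$ without an exclusion restriction, reflecting the singular information studied by Lee and Chesher (1986), and an exclusion restriction restores $N^{-1/2}$. We find that with a slow first stage, weak selection is costly even under an exclusion restriction. Zhu (2014) obtains selection consistency and risk bounds in high-dimensional semiparametric selection models with a plug-in index. Ogundimu (2022) studies the adaptive lasso under nonsingular information. Hirukawa et al. (2023), Bia et al. (2024) and Pan and Zhang (2024) develop inference based on double selection or on first-order orthogonality (Chernozhukov et al. (2018)).

Higher-order orthogonality goes back to Waterman and Lindsay (1996) and Mackey et al. (2018); see Escanciano and Terschuur (2026) on its cost. Bonhomme et al. (2026) construct scores of any order in likelihood models, provided that a matrix of higher-order scores is invertible. From their work one expects the threshold $r$ when $\theta$ is fixed and nonzero. At $\theta=0$, however, the index affects only a binary variable, and that matrix is singular beyond the first order. Our contribution is the exact price of this degeneracy over the whole range of $\theta$, together with a procedure that adapts to it. As in Balakrishnan et al. (2023) and Jin et al. (2025), we describe the first stage only through its error. We also prove the lower bound within sparse probit models.

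Several tools are borrowed. Removing Gaussian noise with Hermite polynomials is classical (Stefanski (1989)). The analysis of the group lasso of Yuan and Lin (2006) follows Bickel et al. (2009) and Lounici et al. (2011), and the reweighting argument is a group version of Zhang (2013). The lower bound uses moment matching, as in Cai and Low (2011), and a second-moment calculation over random supports, as in Ingster et al. (2010).

Section 2 sets out the model. Section 3 constructs the scores and the estimator. Section 4 states the main results, and Section 5 concludes. All proofs are in the Appendix.

# 2 A high-dimensional selection model with an imperfect first stage

## 2.1 Model setup

For firms $i=1,\dots,N$, consider the model of CLS:
$$Y_i=\mathbf k_ib+\epsilon_i,\qquad D_i=\mathbf 1(t_i+\mathsf v_i>0).\tag{2}$$
We observe $(D_i,D_iY_i)$. In CLS the index is $t_i=Z_i\beta$; here it can be any function of the covariates. We condition on all covariates.

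The row $\mathbf k_i$ consists of $J$ groups of $L$ kernel evaluations, each bounded by one in absolute value, as Gaussian kernels are. Write $b=(b_1,\dots,b_J)$ and $\mathsf A=\{j:b_j\ne0\}$. Let $s\ge1$ be a known upper bound on $|\mathsf A|$. Fix an integer $K\ge\max(2,L)$, which may be arbitrarily large.

**Assumption 1** (Errors). *$\epsilon_i=\theta\mathsf v_i+\tau u_i$, where all the $\mathsf v_i$ and $u_i$ are independent standard normal. The unknown parameters satisfy $|\theta|\le1$ and $1/K\le\tau\le K$.*

**Assumption 2** (First stage). *We are given fitted indices $\hat t_i\in[-K,K]$ and a number $\delta>0$ such that $\delta_i:=|\hat t_i-t_i|$ satisfies $N^{-1}\sum_i\delta_i^{2K}\le\delta^{2K}$.*

**Assumption 3** (Dimensions). *$J\ge N^{1/K}$ and $s(r+\delta)\le\kappa:=N^{-1/K}$.*

Assumption 1 is bivariate normality with $\theta=0$ allowed. We write $\sigma^2=\theta^2+\tau^2$. In Assumption 2 the $\hat t_i$ are nonrandom. They may come from any learner trained on an independent sample, on which we condition. Firms with extreme $\hat t_i$ can be dropped beforehand without creating bias. For a probit with $q$ active covariates among $p$, the benchmark rate is $\delta\asymp\sqrt{q\log p/N}$.

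## 2.2 Identification

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define
$$M_m(t)=\int_0^\infty w^m\phi(w-t)\,dw,\qquad h_m=M_{m-1}'/M_{m-1}.$$
Then $h_1=\phi/\Phi$ is the inverse Mills ratio, and $h_m=(m-1)M_{m-2}/M_{m-1}$ for $m\ge2$.

Split the firms into $2K+3$ fixed folds whose sizes differ by at most one. On a fold of size $n$, put $\langle y,y'\rangle_n=n^{-1}\sum_iy_iy_i'$, with norm $\|\cdot\|_n$. Let $x^{(m)}$ be the matrix with rows $(h_m(\hat t_i),\mathbf k_i)$, and call its first column group $0$. For $\Delta=(\Delta_0,\dots,\Delta_J)$, let $\|\Delta\|$ be the Euclidean norm and $|\Delta|_1=\sum_{j=0}^J\|\Delta_j\|$.

**Assumption 4** (Restricted eigenvalue). *For a constant $\Gamma\ge1$, on every fold and for every $m\le K$,*
$$\|x^{(m)}\Delta\|_n\ge\|\Delta\|/\Gamma\qquad\text{whenever }|\Delta|_1\le8\sqrt s\,\|\Delta\|.$$

To see how this relates to an exclusion restriction, suppose that $(\mathbf k_i,\hat t_i)$ are i.i.d. Suppose also that $\lambda_{\min}(\mathsf E[\mathbf k_i^\top\mathbf k_i])$ and $\mathsf E\,\mathrm{Var}(\hat t_i\mid\mathbf k_i)$ are bounded away from zero. The number $1+h_m'(t)$ is the variance of the density proportional to $w^{m-1}\phi(w-t)\mathbf 1(w>0)$. This variance lies in $(0,1)$: the fact is classical for $m=1$ and follows from the Brascamp–Lieb inequality for $m\ge2$. Thus $|h_m'|$ is bounded below on $[-K,K]$, and the rows of $x^{(m)}$ have a uniformly positive definite second-moment matrix. Hoeffding's inequality and $sr\to0$ then give Assumption 4 with probability tending to one.

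Below, $c,C>0$ denote constants that depend only on $(K,\Gamma)$, and $N$ exceeds such a constant. We read $|\theta|^0$ as $1$ when $\theta=0$.

# 3 Orthogonal scores for the sample selection model

## 3.1 Hermite scores of arbitrary order

For real $\nu$, define $H_m(x;\nu)$ by $\sum_{m\ge0}H_m(x;\nu)z^m/m!=e^{zx-\nu z^2/2}$. Given pilot values $(\hat b,\hat\theta,\hat\sigma^2)$, define a score and a corrected outcome:
$$\psi_{m,i}=D_i\,H_m\big(Y_i-\mathbf k_i\hat b+\hat\theta\hat t_i;\ \hat\sigma^2-\hat\theta^2\big)-\hat\theta^{\,m}M_m(\hat t_i),$$
$$Y_i^{(m)}=\mathbf k_i\hat b+\frac{\psi_{m,i}}{m\,\hat\theta^{\,m-1}M_{m-1}(\hat t_i)}.\tag{3}$$
Both are defined for silent firms too. For $m=1$ they do not involve $\hat\sigma^2$.

Suppose for a moment that the three pilot values are correct. Averaging over $u_i$ turns the polynomial into $\theta^m(\hat t_i+\mathsf v_i)^m$, which vanishes to order $m$ at the fitted disclosure cutoff. Misplacing the cutoff by $\delta_i$ therefore changes the mean score only by $O(|\theta|^m\delta_i^{m+1})$. The next result also accounts for errors in the pilot values.

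**Proposition 1.** *Let Assumptions 1 and 2 hold. Fix $m\le K$ and nonrandom pilot values with $|\hat\theta|\le1$. Put*
$$b_0=\begin{cases}\theta-\hat\theta,&m=1,\\(\sigma^2-\hat\sigma^2)/(2\hat\theta),&m\ge2,\end{cases}\qquad e=\max_i|\mathbf k_i(\hat b-b)|+|b_0|,\qquad V=|\hat\theta|^{1-m}.$$
*Write $Y_i^{(m)}=b_0h_m(\hat t_i)+\mathbf k_ib+d_i+\xi_i$, where $d_i$ is nonrandom and $\mathsf E\xi_i=0$.*

*(a) If $m=1$ and $e\le1$, then $|d_i|\le C(e\delta_i+|\hat\theta|\delta_i^2)$.*

*(b) If $m\ge2$, $\gamma:=\theta/\hat\theta\in[1/2,2]$ and $e\le|\hat\theta|$, then*
$$|d_i|\le Ce\big(e/|\hat\theta|+|\gamma-1|+\delta_i\big)+C|\hat\theta|\big(\delta_i^{m+1}+|\gamma-1|^{(m+1)/2}\big).$$

*In both cases, $\mathsf E|\xi_i|^{2K}\le CV^{2K}$ and $\mathrm{Var}\,\xi_i\ge c\,\Phi(t_i)V^2$.*

The last term in (b) is what makes adaptation possible. The first-order score estimates $\theta$ with a relative bias of order $\delta^2$. That bias enters the score of order $m$ only as $\delta^{m+1}$, so $\hat\theta$ never needs a higher-order correction.

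## 3.2 A three-step estimator

Given a response $y$ and a design $x$ on one fold, the KG-lasso solves
$$\min_{b_0,b}\ \tfrac12\|y-x(b_0,b)\|_n^2+\lambda\sum_{j=1}^Jw_j\|b_j\|.\tag{4}$$
We use Euclidean group norms, and $w_j=1$ unless stated otherwise. Let $m(\theta)$ be the largest integer $m\ge1$ with $(|\theta|\delta)^m\ge r$, and let $m(\theta)=1$ if there is none. Lemma 1 shows that $m(\theta)$ attains the minimum in (1).

---

**Algorithm 1: KG-lasso with an estimated order of orthogonality**

**Input:** the data, $(\hat t_i)$, $\delta$, $s$, $K$, $\Gamma$, and constants $C_1,C_2$. Each fit in Steps 1 and 2 uses a new fold and the current pilot values. Each update of $\hat\theta$ is clipped to $[-1,1]$.

**1. Estimate $\theta$.** Fit (4) with response $D_iY_i$, rows $D_ix_i^{(1)}$ and $\lambda=C_1(r+\delta)$. This gives $\hat b$ and $\hat\theta=\hat b_0$. Then repeat $K$ times:

- Set $\lambda\leftarrow C_1(r+|\hat\theta|\delta^2/\sqrt s)+\sqrt\kappa\,\lambda$.
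- Fit $Y^{(1)}$ on $x^{(1)}$, replace $\hat b$, and add $\hat b_0$ to $\hat\theta$.

**2. Refine the pilot.** Freeze $\hat\theta$, and put $\hat m=m(\hat\theta)$ and $\hat\rho=\rho(\hat\theta)$. If $\hat m=1$, go to Step 3. Otherwise solve the linear equation $\sum_i\psi_{2,i}=0$ for $\hat\sigma^2$ on a new fold, and set $\lambda=|\hat\theta|\delta^2$. Then repeat $K$ times:

- Set $\lambda\leftarrow C_2\hat\rho+\sqrt\kappa\,\lambda$.
- Fit $Y^{(\hat m)}$ on $x^{(\hat m)}$, replace $\hat b$, and add $2\hat\theta\hat b_0$ to $\hat\sigma^2$.

**3. Select.** Compute $Y^{(\hat m)}$ once on the last fold, and set $\lambda=C_2\hat\rho$. Starting from $w_j=1$, fit it on $x^{(\hat m)}$ a total of $\lceil\log_2s\rceil+2$ times. After each fit, set $w_j=\mathbf 1(\|\hat b_j\|\le4\Gamma^2\lambda)$.

**Output:** the last $\hat b$, and $\hat{\mathsf A}=\{j:\hat b_j\neq0\}$.

---

The algorithm solves $O(K+\log s)$ convex programs.

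# 4 Variable selection under sample selection bias

## 4.1 Selection consistency

**Theorem 1** (Selection consistency at the threshold). *Let Assumptions 1–4 hold. There are constants $C_1,C_2,C_3$, depending only on $(K,\Gamma)$, with the following property. If $\min_{j\in\mathsf A}\|b_j\|\ge C_3\rho(\theta)$, then with probability at least $1-C/N$,*
$$\hat{\mathsf A}=\mathsf A\qquad\text{and}\qquad\max_{1\le j\le J}\|\hat b_j-b_j\|\le C_2\hat\rho\le C\rho(\theta).$$
*Suppose moreover that every nonzero coordinate of $b$ is at least $C_3\rho(\theta)$ in absolute value. Then, on the same event, setting to zero the coordinates of $\hat b$ in $[-C_2\hat\rho,C_2\hat\rho]$ recovers $\mathrm{sgn}(b)$.*

Compared with Theorem 2 of CLS, the number of active groups may grow polynomially, the first stage may converge at any polynomial rate, and $\theta$ may be zero or drift to zero. The first stage need not select its own covariates correctly. Assumption 4 takes the place of partial orthogonality and the irrepresentable condition. The two sets of hypotheses are not nested, because we bound the fitted index and include the columns $h_m$ in the eigenvalue condition.

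## 4.2 Optimality

**Theorem 2** (Lower bound). *There is $c_0>0$, depending only on $K$, such that the following holds for every $(\mathbf k_i)$, $(\hat t_i)$, $\theta$, $\tau$ and $\delta$ allowed by Assumptions 1–3. The selection rule $\hat{\mathsf A}$ may depend on all these quantities.*

*(i) For every rule there are a vector $b$ with a single nonzero coordinate, equal to $c_0\rho(\theta)$, and indices with $\max_i|t_i-\hat t_i|\le\delta$, such that $\mathsf P[\hat{\mathsf A}=\mathsf A]\le J^{-1/4}$.*

*(ii) Let $1\le q\le N$, $p\ge(Jq)^4$ and $\delta^2\le c_0q\log p/N$. Suppose that the rule also observes a matrix $Z\in[-K,K]^{N\times p}$, and knows that $t_i=Z_i\beta$ with at most $q+1$ nonzero coefficients. Then (i) holds for some such $(Z,\beta)$, with $CJ^{-1/4}$ in place of $J^{-1/4}$.*

Part (ii) shows that the threshold does not come from ignoring the sparsity of the disclosure equation. It is a worst-case statement over $Z$, and the least favourable $Z$ has a block structure.

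**Corollary 1** (Uniform threshold). *Under Assumptions 1–4, the minimax signal threshold for selection uniformly over $|\theta|\le1$ is of order*
$$\bar\rho=\max_{|\theta|\le1}\rho(\theta)=\max_{\ell\ge1}r^{1/\ell}\delta^{\ell-1}.$$
*In particular, $\bar\rho=O(r)$ if and only if $\delta^2=O(r)$.*

| First stage $\delta=N^{-\alpha}$ | Uniform threshold $\bar\rho$ | Hardest $\lvert\theta\rvert$ |
|---|---|---|
| $\alpha\ge1/4$ | $N^{-1/2}$ | any |
| $1/12\le\alpha\le1/4$ | $N^{-1/4-\alpha}$ | $N^{\alpha-1/4}$ |
| $1/24\le\alpha\le1/12$ | $N^{-1/6-2\alpha}$ | $N^{\alpha-1/6}$ |
| $\frac1{2\ell(\ell+1)}\le\alpha\le\frac1{2\ell(\ell-1)}$ | $N^{-1/(2\ell)-(\ell-1)\alpha}$ | $N^{\alpha-1/(2\ell)}$ |

Table 1: Phases of the uniform threshold, omitting powers of $\log J$.

The familiar $N^{-1/4}$ requirement of double machine learning is thus necessary for uniform oracle performance, up to the factor $(\log J)^{1/4}$. This is so even though, at every fixed $\theta$, a first stage with any polynomial rate gives $\rho(\theta)\asymp r$.

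## 4.3 Asymptotic analysis after selection

For a nonzero vector $a$ supported on the active groups, let $\widehat{\mathrm{se}}$ be the Eicker–White standard error of $a^\top\hat b$. It is computed from the last-fold least squares regression of $Y^{(\hat m)}$ on group $0$ and the selected groups.

**Theorem 3** (Asymptotic normality). *Consider a sequence of models satisfying Assumptions 1–4 with fixed $(K,\Gamma)$, and with $\min_{j\in\mathsf A}\|b_j\|\ge C_3\rho(\theta)$. Put $m_*=m(\theta/2)$. If $\kappa\log J\to0$ and $\sqrt N|\theta|^{m_*}\delta^{m_*+1}\to0$, then*
$$\frac{a^\top(\hat b-b)}{\widehat{\mathrm{se}}}\xrightarrow{d}\mathcal N(0,1),\qquad\widehat{\mathrm{se}}=O_p\big(\|a\|\,|\hat\theta|^{1-\hat m}N^{-1/2}\big).$$

When $\delta=o(N^{-1/4})$, we have $\hat m=1$ and the last condition holds for every sequence of $\theta$. Inference then proceeds at the root-$N$ rate, including at and near $\theta=0$.

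# 5 Concluding thoughts

Under Assumptions 1–4, formula (1) gives the joint effect of dimension, first-stage error and selection strength on variable selection. With a slow first stage, the hardest case is an intermediate $\theta$. Selection is then strong enough to bias the regression, but too weak for the shape of the disclosed distribution to reveal the bias.

The results concern rates. The constants and the sample splitting are not optimised, and we make no claim about performance at the sample sizes of the carbon data. We leave open adaptation to an unknown $\delta$, sparsity beyond Assumption 3, and the threshold without an exclusion restriction.

# Appendix: Proof of theorems

## A.1 The threshold and the scores

**Lemma 1.** *The minimum in (1) is attained at $m(\theta)\le K/2$. For $\theta\neq0$,*
$$\rho(\theta)=\max\Big\{r,\ \max_{\ell\ge1}\min\big(r|\theta|^{1-\ell},\,|\theta|\delta^\ell\big)\Big\},\tag{5}$$
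*and the inner maximum may be restricted to $\ell\le K$.*

*Proof.* The bound on $m(\theta)$ follows from $\delta\le N^{-1/K}$ and $r\ge N^{-1/2}$. The case $\theta=0$ is immediate.

Fix any $m\ge1$. If $\ell\le m$, then $r|\theta|^{1-\ell}\le r|\theta|^{1-m}$. If $\ell>m$, then $|\theta|\delta^\ell\le|\theta|\delta^{m+1}$. So the right side of (5) is at most $\max\{r|\theta|^{1-m},|\theta|\delta^{m+1}\}$.

Equality holds for $m=m(\theta)$. Indeed, the term $\ell=m+1$ equals $|\theta|\delta^{m+1}$. The number $r|\theta|^{1-m}$ equals $r$ if $m=1$, and equals the term $\ell=m$ otherwise. $\square$

*Proof of Proposition 1.* We drop the subscript $i$, except on $\delta_i$. The generating function gives
$$\partial_xH_m=mH_{m-1},\qquad\partial_\nu H_m=-\tfrac12\partial_x^2H_m,\qquad H_m(zx;z^2\nu)=z^mH_m(x;\nu),$$
$$\mathsf EH_m(x+\tau u;\nu)=H_m(x;\nu-\tau^2),\qquad|H_m(x;\nu)|\le C(|x|+|\nu|^{1/2})^m.$$
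Also, $c\le M_{m-1}(\hat t)\le C$.

Up to an additive constant, $\psi_m$ is $D$ times a polynomial of degree $m$ in $(\mathsf v,u)$ with bounded coefficients. This gives the moment bound. The coefficient of $u^m$ is $\tau^m$, so $\mathrm{Var}(\psi_m\mid\mathsf v)\ge D\,m!\,\tau^{2m}$. This gives the variance bound.

(a) Direct integration yields
$$\mathsf E\psi_1=\mathbf k(b-\hat b)\,\Phi(t)+(\theta-\hat\theta)\phi(t)+\hat\theta\int_{-t}^{-\hat t}(\hat t+v)\phi(v)\,dv.$$
The integral is at most $\delta_i^2$ in absolute value, and $\Phi$ and $\phi$ are Lipschitz. Dividing by $\Phi(\hat t)$ proves the claim.

(b) Put $a=\mathbf k(b-\hat b)/\hat\theta$ and $\varsigma=2b_0/\hat\theta$. Averaging over $u$ gives $\mathsf E\psi_m=\hat\theta^{\,m}F(a,\varsigma,\gamma,t)$, where
$$F(a,\varsigma,\gamma,t)=\int_{-t}^\infty H_m(\hat t+a+\gamma v;\ \gamma^2-1-\varsigma)\,\phi(v)\,dv-M_m(\hat t).$$
The second derivatives of $F$ are bounded on $\{|a|\le1,\ |\varsigma|\le2,\ \gamma\in[1/2,2],\ t\in\mathbb R\}$. At $(0,0,1,\hat t)$ we have $\partial_aF=mM_{m-1}(\hat t)$ and $\partial_\varsigma F=\frac12m(m-1)M_{m-2}(\hat t)$. Hence
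$$F=F(0,0,\gamma,t)+mM_{m-1}(\hat t)\{a+\tfrac12\varsigma h_m(\hat t)\}+O\big((|a|+|\varsigma|)(|a|+|\varsigma|+|\gamma-1|+\delta_i)\big).\tag{6}$$

It remains to bound $F(0,0,\gamma,t)$. For $\nu\in[-3/4,3]$, let $p_\nu$ be the $\mathcal N(\hat t,1+\nu)$ density, and put $\Psi(\nu)=\int_0^\infty H_m(w;\nu)p_\nu(w)\,dw$. Then $\Psi(0)=M_m(\hat t)$. Since $\partial_\nu p_\nu=\frac12p_\nu''$,
$$\Psi'(\nu)=\frac12\int_0^\infty(H_mp_\nu''-H_m''p_\nu)\,dw=\frac12\big\{H_m'(0;\nu)p_\nu(0)-H_m(0;\nu)p_\nu'(0)\big\}=O(|\nu|^{(m-1)/2}).$$
Now take $\nu=\gamma^2-1$ and $w_0=\hat t-\gamma t$, so that $|w_0|\le2\delta_i+K|\gamma-1|$. Then
$$F(0,0,\gamma,t)=\Psi(\nu)-\Psi(0)-\int_0^{w_0}H_m(w;\nu)p_\nu(w)\,dw=O\big(\delta_i^{m+1}+|\gamma-1|^{(m+1)/2}\big).$$
Insert this bound into (6), and then (6) into (3). $\square$

## A.2 Three lemmas on the KG-lasso

In this subsection $y=x(b_0,b)+d+\xi$ on one fold. The matrix $x$ and the vector $d$ are nonrandom, and the entries of $x$ are bounded by $C$. The $\xi_i$ are independent and centred, with $\mathsf E|\xi_i|^{2K}\le CV^{2K}$. Write $\mathsf A_0=\mathsf A\cup\{0\}$, and let $x(j)$ be the columns of group $j$.

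**Lemma 2.** *Fix at most $CJ$ vectors $\omega$ with $\|\omega\|_n\le C$ and $\|\omega\|_\infty\le C\sqrt s$. With probability at least $1-C/N$, all of them satisfy $|\langle\omega,\xi\rangle_n|\le CVr$.*

*Proof.* Replace $\xi_i$ by $\xi_i\mathbf 1(|\xi_i|\le V/\kappa)$. This alters the sample with probability at most $CN\kappa^{2K}=C/N$. It shifts each mean by at most $CV\kappa^{2K-1}\le CV/N$. Bernstein's inequality bounds each centred average by $CV(r+\sqrt s\,r^2/\kappa)\le CVr$, outside an event of probability $2J^{-K-1}$. A union bound and $J^K\ge N$ finish the proof. $\square$

**Lemma 3.** *Let $x$ satisfy the inequality of Assumption 4 with $c$ in place of $1/\Gamma$. Suppose that $\lambda\ge CVr$ for a large enough $C$, and that $\|d\|_n\le\sqrt s\lambda$. With probability at least $1-C/N$, every solution of (4) with unit weights satisfies*
$$|\hat b_0-b_0|\le C\sqrt s\,\lambda,\qquad\max_{i\le N}|\mathbf k_i(\hat b-b)|\le Cs\lambda.$$

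*Proof.* By Lemma 2, $\max_{j\ge0}\|x(j)^\top\xi\|/n\le\lambda/2$. Let $\Delta$ be the estimation error. Compare the objective at the solution and at the truth, and use $\langle d,x\Delta\rangle_n\le s\lambda^2+\frac14\|x\Delta\|_n^2$. This gives
$$\tfrac14\|x\Delta\|_n^2+\tfrac\lambda2|\Delta|_1\le s\lambda^2+2\lambda\sum_{j\in\mathsf A_0}\|\Delta_j\|\le s\lambda^2+3\sqrt s\,\lambda\|\Delta\|.$$
If $\|\Delta\|\ge\sqrt s\lambda$, the right side is at most $4\sqrt s\lambda\|\Delta\|$. Then $|\Delta|_1\le8\sqrt s\|\Delta\|$, and the eigenvalue condition gives $\|\Delta\|\le C\sqrt s\lambda$. This bound therefore holds in every case. The display now gives $|\Delta|_1\le Cs\lambda$, and the entries of $\mathbf k_i$ are bounded. $\square$

**Lemma 4.** *Let $x$ satisfy Assumption 4. Suppose that $\lambda\ge C(Vr+\|d\|_n)$ for a large enough $C$, and that $\min_{j\in\mathsf A}\|b_j\|\ge9\Gamma^2\lambda$. With probability at least $1-C/N$, the reweighting in Step 3 returns the least squares estimator $(\tilde b_0,\tilde b)$ on $\mathsf A_0$, and $\max_j\|\tilde b_j-b_j\|\le\lambda$.*

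*Proof.* Let $X$ consist of the columns in $\mathsf A_0$, and let $P$ be the projection on their span. Assumption 4 gives $X^\top X/n\succeq\Gamma^{-2}I$, so
$$\max_iP_{ii}\le Cs/n.\tag{7}$$
Consider the columns of $(I-P)x$ and of $nX(X^\top X)^{-1}$. They have bounded $\|\cdot\|_n$ norm, and by (7) their entries are at most $C\sqrt s$. Apply Lemma 2 to $\xi$ and the Cauchy–Schwarz inequality to $d$. This gives
$$\max_j\|\tilde b_j-b_j\|\le\lambda,\qquad\max_{j\notin\mathsf A_0}\|x(j)^\top(I-P)y\|/n\le\lambda/2.$$

In a given round, let $E$ be the set of wrongly weighted groups: those $j\in\mathsf A$ with $w_j=1$, and those $j\notin\mathsf A_0$ with $w_j=0$. Initially $E=\mathsf A$. Suppose that $|E|\le s$, and let $\Delta$ be the solution minus $(\tilde b_0,\tilde b)$. Comparing objective values gives
$$\tfrac12\|x\Delta\|_n^2\le\lambda\sum_{j\in E}\|\Delta_j\|-\frac\lambda2\sum_{j\notin\mathsf A_0\cup E}\|\Delta_j\|.$$
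Hence $|\Delta|_1\le3\sum_{j\in\mathsf A_0\cup E}\|\Delta_j\|\le3\sqrt{3s}\,\|\Delta\|$. Assumption 4 then yields $\|\Delta\|\le2\Gamma^2\lambda\sqrt{|E|}$.

For $j\in\mathsf A$ we have $\|\tilde b_j\|\ge8\Gamma^2\lambda$. So every group that is wrongly weighted in the next round has $\|\Delta_j\|\ge4\Gamma^2\lambda$, and there are at most $|E|/4$ such groups. In the last round $E$ is empty, which forces $\Delta=0$. $\square$

## A.3 Upper bounds

*Proof of Theorem 1.* At each fit we condition on the earlier folds, so that the pilot values are nonrandom. We discard a bounded number of events, each of probability at most $C/N$. We choose $C_1$ first, then $C_2$, then $C_3$, and finally take $N$ large. Assumption 2 holds on each fold with $C\delta$ in place of $\delta$.

*The initial fit.* Write $x_i=x_i^{(1)}$. By Hoeffding's inequality and Assumption 2, the entries of $n^{-1}\sum_i(D_i-\Phi(\hat t_i))x_i^\top x_i$ are at most $C(r+\delta)$ in absolute value. On the cone of Assumption 4, therefore,
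$$n^{-1}\sum_iD_i(x_i\Delta)^2\ge\{\Phi(-K)\Gamma^{-2}-C\kappa\}\|\Delta\|^2\ge c\|\Delta\|^2.$$
Conditionally on $(D_i)$, we have $D_iY_i=D_ix_i(\theta,b)+d_i+\xi_i$, where $|d_i|\le|h_1(t_i)-h_1(\hat t_i)|\le\delta_i$. The centred errors $\xi_i$ are uniformly sub-Gaussian, because concavity of $\log\Phi$ gives
$$\log\mathsf E[e^{z\mathsf v}\mid\mathsf v>-t]=z^2/2+\log\Phi(t+z)-\log\Phi(t)\le z^2/2+zh_1(t).$$
Lemma 3 yields
$$|\hat\theta-\theta|\le C\sqrt s\lambda,\qquad\max_i|\mathbf k_i(\hat b-b)|\le Cs\lambda.\tag{8}$$

*The rest of Step 1.* Throughout this step $\lambda\le2C_1(r+\delta)$, so (8) implies $e\le1$. Let $\lambda'$ be the next penalty. By Proposition 1(a),
$$\|d\|_n\le C(\kappa\lambda+|\hat\theta|\delta^2)\le\sqrt s\lambda'.$$
Lemma 3 therefore preserves (8), with $\lambda'$ in place of $\lambda$. Clipping can only reduce the error in $\hat\theta$. Moreover, (8) gives
$$\lambda'\le C_1(r+|\theta|\delta^2/\sqrt s)+2\sqrt\kappa\lambda.$$
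Since $\kappa^{K/2}=N^{-1/2}\le r$, after $K$ updates we have $\lambda\le C(r+|\theta|\delta^2/\sqrt s)$. Put $\vartheta=|\hat\theta|$. Using $|\theta|\le\vartheta+|\hat\theta-\theta|$, we obtain
$$|\hat\theta-\theta|\le C(\sqrt s\,r+\vartheta\delta^2),\qquad\max_i|\mathbf k_i(\hat b-b)|\le C(sr+\sqrt s\,\vartheta\delta^2).\tag{9}$$

*Comparison of $\hat\rho$ with $\rho(\theta)$.* Suppose first that $\max(|\theta|,\vartheta)\ge\sqrt r$. Since $\sqrt s\,r\le\sqrt{\kappa r}$, (9) gives $\gamma=\theta/\hat\theta\in[1/2,2]$. By Lemma 1, the ratio $\hat\rho/\rho(\theta)$ then lies in $[2^{-K},2^K]$.

Otherwise $m(\theta)=\hat m=1$, and $|\hat\rho-\rho(\theta)|\le\delta^2|\hat\theta-\theta|\le C\kappa\hat\rho$. In both cases $c\rho(\theta)\le\hat\rho\le C\rho(\theta)$.

We now show that the bias on the last fold satisfies
$$\|d\|_n\le\sqrt\kappa\,\hat\rho+C\vartheta\delta^{\hat m+1},\tag{10}$$
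with $C$ independent of $C_2$.

*The case $\hat m=1$.* Here $\hat\rho=\max(r,\vartheta\delta^2)$, so (9) gives $e\le Cs\hat\rho\le1$. Proposition 1(a) gives $\|d\|_n\le C\kappa\hat\rho+C\vartheta\delta^2$, which implies (10).

*The case $\hat m\ge2$.* Now $r\le\vartheta^2\delta^2$. It follows that $\gamma\in[1/2,2]$ and $\hat\rho\le\vartheta\delta^2$. By (9),
$$|\gamma-1|\le C(\delta^2+\sqrt s\,r/\vartheta)\le C\sqrt s\,\delta^2\le C\delta.$$
Also $\sqrt s\,r/\vartheta\le1$, and
$$\vartheta(\sqrt s\,r/\vartheta)^{3/2}=rs^{3/4}(r/\vartheta)^{1/2}\le rs^{3/4}\delta\le\kappa r.$$
Thus, for $2\le m\le\hat m$ and $e\le\vartheta$, Proposition 1(b) gives
$$\|d\|_n\le C\big(e^2/\vartheta+\delta e+\vartheta\delta^{m+1}+\kappa r\big).\tag{11}$$

Consider the initial variance estimate. Let $\psi^\circ_{2,i}$ be the score evaluated at $\hat\sigma^2=\sigma^2$, and let $d_i,\xi_i$ be the corresponding terms of Proposition 1. Then
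$$\hat\sigma^2-\sigma^2=\frac{\sum_i\psi^\circ_{2,i}}{\sum_iD_i},\qquad\psi^\circ_{2,i}=2\hat\theta M_1(\hat t_i)\{\mathbf k_i(b-\hat b)+d_i+\xi_i\}.$$
Hoeffding's inequality gives $\sum_iD_i\ge cn$. By (9) and (11), the first two terms in braces have $\|\cdot\|_n$ norm at most $Cs\vartheta\delta^2$. By Lemma 2, the weighted average of the $\xi_i$ is at most $Cr/\vartheta\le C\vartheta\delta^2$. So $|\hat\sigma^2-\sigma^2|\le Cs\vartheta^2\delta^2$. The iteration of Step 2 therefore starts with $e\le Cs\lambda$, where $\lambda=\vartheta\delta^2$.

Throughout that iteration $\lambda\le2C_2\vartheta\delta^2$. If $e\le Cs\lambda$, then $e\le\vartheta$, and (11) gives
$$\|d\|_n\le CC_2\kappa\lambda+C(\vartheta\delta^{\hat m+1}+\kappa r).\tag{12}$$
Since $Vr\le\hat\rho$, the next penalty $\lambda'=C_2\hat\rho+\sqrt\kappa\lambda$ meets the conditions of Lemma 3 when $C_2$ is large. The updated variance has error $2\hat\theta(\hat b_0-b_0)$. Hence the new pilot satisfies $e\le Cs\lambda'$, with a constant supplied by Lemma 3 alone. After $K$ updates, $\lambda\le2C_2\hat\rho+N^{-1/2}\le3C_2\hat\rho$. Then (12) implies (10).

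*Step 3.* By (10), $Vr+\|d\|_n\le C\hat\rho$, with $C$ independent of $C_2$. Lemma 4 applies with $\lambda=C_2\hat\rho$ once $C_2$, and then $C_3$, are large enough. This proves selection and the error bound.

Under the coordinatewise signal condition, estimates of zero coordinates are at most $\lambda$ in absolute value. Estimates of nonzero coordinates exceed $\lambda$ in absolute value and have the correct sign. $\square$

*Proof of Theorem 3.* Condition on the earlier folds and work on the events above. With probability tending to one, $\hat b=\tilde b$.

We have $\hat m\ge m_*$. This is trivial if $m_*=1$. Otherwise $|\theta|\ge\sqrt r$, so $\vartheta\ge|\theta|/2$, and $m(\cdot)$ is monotone in $|\theta|$. By (9) and (10),
$$\sqrt N\,\|d\|_n/V\le C\sqrt{\kappa\log J}+C\sqrt N|\theta|^{m_*}\delta^{m_*+1}\to0.\tag{13}$$

Write $a^\top(\tilde b-b)=\zeta\sum_i\omega_i(d_i+\xi_i)$, where $\sum_i\omega_i^2=1$, $P\omega=\omega$ and $0<\zeta\le C\|a\|/\sqrt N$. By (7), $\max_i\omega_i^2\le Cs/n\to0$. Put $S^2=\sum_i\omega_i^2\mathrm{Var}\,\xi_i$. Proposition 1 gives
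$$CV^2\ge S^2\ge cV^2\sum_i\omega_i^2\Phi(t_i)\ge cV^2\{\Phi(-K)-Cs\delta\}.$$
The bias is $o(S)$ by (13). The fourth moments satisfy $\sum_i\omega_i^4\mathsf E\xi_i^4=o(S^4)$. Lyapunov's theorem gives $\sum_i\omega_i\xi_i/S\xrightarrow{d}\mathcal N(0,1)$, and Chebyshev's inequality gives $\sum_i\omega_i^2\xi_i^2/S^2\xrightarrow{p}1$.

The residual vector differs from $\xi$ by $(I-P)d-P\xi$. We have
$$\sum_i\omega_i^2\{(I-P)d\}_i^2\le n\|d\|_n^2=o(V^2),\qquad\mathsf E\sum_i\omega_i^2(P\xi)_i^2\le CV^2s/n.$$
Hence $\widehat{\mathrm{se}}/(\zeta S)\xrightarrow{p}1$. $\square$

## A.4 Lower bounds

The next lemma hides a shift in mean emissions behind a small random perturbation of the index.

**Lemma 5.** *Let $1\le\ell\le K$, $|\hat t|\le K$ and $0<|\theta|\le\theta_0:=1/(6K^3)$. For each $|a|\le c\delta^\ell$ there is a distribution $\Pi_a$ on $[\hat t-\delta,\hat t+\delta]$ with the following property. If $Q_a$ is the law of $(D,DY)$ when $\mathsf EY=\theta a$ and $t\sim\Pi_a$ is independent of the errors, then*
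$$\chi^2(Q_a,Q_0)\le Ca^2\theta^{2\ell}.$$

*Proof.* Put $W=\hat t+a+\mathsf v$, with density $\varphi_a(w)=\phi(w-\hat t-a)$. Then $Y+\theta\hat t=\theta W+\tau u$, and $D=1$ exactly when $W$ exceeds the cutoff $\hat t+a-t$. We construct the distribution function $F_a$ of this cutoff, with support in $[-\delta/2,\delta/2]$. This ensures $|t-\hat t|\le\delta/2+|a|\le\delta$.

Let $F_0$ be uniform on that interval, and put $g=(\varphi_a-\varphi_0)F_0$. Then $|g(w)|\le C|a|e^{-w^2/4}$. Fix smooth functions $\chi_0,\dots,\chi_{\ell-1}$, supported in $[-1/2,1/2]$, with $\int z^j\chi_l(z)\,dz=\mathbf 1(j=l)$ for $0\le j,l<\ell$. Define
$$\eta(w)=\sum_{l<\ell}\delta^{-l-1}\chi_l(w/\delta)\int z^lg(z)\,dz,\qquad F_a=F_0-\eta/\varphi_a.$$
We have $|\eta|\le C|a|\delta^{-\ell}$ and $|(\eta/\varphi_a)'|\le C|a|\delta^{-\ell-1}\le1/\delta$. So $F_a$ is a distribution function with the required support.

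On $\{D=1\}$, the subdensity of $W$ is $\varphi_aF_a$. The difference $G=\varphi_aF_a-\varphi_0F_0=g-\eta$ satisfies
$$\int w^jG(w)\,dw=0\quad(0\le j<\ell),\qquad|w|^\ell|G(w)|\le C|a|e^{-w^2/8}.$$
In particular, $Q_a$ and $Q_0$ give the same mass to $\{D=0\}$.

Let $\phi_\tau$ be the $\mathcal N(0,\tau^2)$ density. On $\{D=1\}$, the subdensity of $Y+\theta\hat t$ is $f_a(y)=\int\phi_\tau(y-\theta w)\varphi_a(w)F_a(w)\,dw$. Expand $w\mapsto\phi_\tau(y-\theta w)$ at zero to degree $\ell-1$. The polynomial part integrates to zero against $G$. The remainder is at most
$$C|\theta w|^\ell(1+|y|+|w|)^\ell\phi_\tau(y)\,e^{K^2|\theta yw|}.$$
Since $K^2|\theta yw|\le w^2/16+4K^4\theta^2y^2$, we obtain
$$|f_a(y)-f_0(y)|\le C|a||\theta|^\ell(1+|y|)^\ell\phi_\tau(y)\,e^{4K^4\theta^2y^2}.$$
Restricting the integral that defines $f_0$ to $w\in[1,2]$ gives $f_0(y)\ge c\,\phi_\tau(y)e^{-C|y|}$. Finally, $8K^4\theta^2\le1/(4\tau^2)$. Hence $\int(f_a-f_0)^2/f_0\le Ca^2\theta^{2\ell}$. $\square$

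*Proof of Theorem 2.* (i) Put $\varrho=c_0\rho(\theta)$. For $1\le j\le J$, let $b^{(j)}$ equal $\varrho$ in the first coordinate of group $j$ and zero elsewhere. Let $b^{(0)}=0$. We define a law $Q^{(j)}$ of the sample under $b^{(j)}$ in two cases.

Suppose first that $\rho(\theta)=r$ or $|\theta|>\theta_0$. Then $\rho(\theta)\le Cr$; in the latter case, take $m=K$ in (1). Set $t_i=\hat t_i$. Even if $(Y_i,\mathsf v_i)$ were observed for all firms, the chi-square divergence would be at most $e^{N\varrho^2/\tau^2}-1$. Thus $1+\chi^2(Q^{(j)},Q^{(0)})\le J^{Cc_0^2}$.

Otherwise Lemma 1 gives $\rho(\theta)=\min(r|\theta|^{1-\ell},|\theta|\delta^\ell)$ for some $\ell\le K$. Put $a_{ij}=\mathbf k_ib^{(j)}/\theta$, so that $|a_{ij}|\le c_0\delta^\ell$. Draw the $t_i$ independently from the distributions $\Pi_{a_{ij}}$ of Lemma 5, with $\hat t=\hat t_i$. Then
$$1+\chi^2(Q^{(j)},Q^{(0)})\le\exp(CN\varrho^2\theta^{2\ell-2})\le J^{Cc_0^2}.$$

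Choose $c_0$ so that both bounds are at most $J^{1/2}$. For any rule, possibly randomised, some $j\ge1$ has $Q^{(0)}[\hat{\mathsf A}=\{j\}]\le1/J$. By the Cauchy–Schwarz inequality, $Q^{(j)}[\hat{\mathsf A}=\{j\}]\le J^{-1/4}$. This probability is an average over $(t_i)$, so the bound holds for some realisation of $(t_i)$.

(ii) Partition the firms into $q$ blocks of size at most $2N/q$, and put $R=\lfloor(p-1)/(Jq)\rfloor$. We build a random matrix $Z$ whose first column is $(\hat t_i)$. For each $j\le J$ and each block, add $R$ independent columns that vanish outside the block. Within the block their entries are independent, and distributed as $(t_i-\hat t_i)/\delta$ under hypothesis $j$ of part (i). Any remaining columns are zero. The law of $Z$ does not depend on which hypothesis holds.

Under hypothesis $j$, choose in each block one of its $R$ columns of type $j$, uniformly and independently. Let $\beta$ equal $\delta$ on the chosen columns, $1$ on the first column, and zero elsewhere. Then $\beta$ has $q+1$ nonzero entries and $\max_i|Z_i\beta-\hat t_i|\le\delta$.

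We compare the resulting joint law of $Z$ and the sample with the product law $\mathrm{Law}(Z)\otimes Q^{(j)}$. For a single firm, let $P_t$ be the law of its observation at index $t$. It has mass $\Phi(-t)$ at $D=0$. On $D=1$ it has density $\sigma^{-1}\phi(z)\Phi((\sigma t+\theta z)/\tau)$, where $z=(y-\mathsf EY)/\sigma$. For $|t|\le K+1$, the logarithmic derivatives in $t$ are at most $C$ and $C(1+|z|)$, respectively. Hence $\chi^2(P_t,P_{t'})\le C\delta^2$ for $t,t'\in[\hat t-\delta,\hat t+\delta]$. By convexity, the same bound holds when $P_{t'}$ is replaced by a mixture over $t'$.

The likelihood ratio of the joint law to the product law factorises over blocks. Each factor is an average of $R$ terms. Under the product law, and given the sample, these terms are i.i.d. with mean one. Their unconditional second moment is at most $(1+C\delta^2)^{2N/q}\le p^{Cc_0}$. Since $R\ge p/(2Jq)$ and $Jq^2\le p^{1/2}$, for small $c_0$ the chi-square divergence is at most
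$$(1+p^{Cc_0}/R)^q-1\le Cp^{-1/4}.$$
The total variation distance is therefore at most $Cp^{-1/8}\le CJ^{-1/2}$.

Under the product laws, $Z$ is an independent randomisation, so the argument of part (i) applies. For some $j$, the success probability averaged over $(Z,\beta)$ is thus at most $J^{-1/4}+CJ^{-1/2}$. The same bound holds for some realisation of $(Z,\beta)$. $\square$

*Proof of Corollary 1.* By Theorems 1 and 2, it suffices to maximise (5) over $\theta$. A minimum is at most a weighted geometric mean, so
$$\min(r|\theta|^{1-\ell},|\theta|\delta^\ell)\le(r|\theta|^{1-\ell})^{1/\ell}(|\theta|\delta^\ell)^{1-1/\ell}=r^{1/\ell}\delta^{\ell-1}.$$
Equality holds at $|\theta|=r^{1/\ell}/\delta$. If this value exceeds one, then $r^{1/\ell}\delta^{\ell-1}\le r$, and the term does not affect the maximum. This proves the formula for $\bar\rho$. The last assertion follows from $r^{1/2}\delta\le\bar\rho\le\max(r,\delta^2)$. $\square$
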